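\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{ass}{Assumption}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\bt}{{\boldsymbol\theta}}
\newcommand{\bu}{{\mathbf u}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\diam}{\operatorname{diam}}

\title{The margin on which optimal maps must be centered\\ for a template to be a Wasserstein barycenter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let an absolutely continuous template, whose support is a convex body $K\subset\RR^d$ with $d\ge2$, be deformed by the gradient of a random convex function. Suppose that this gradient averages to the identity within distance $R$ of $K$. We determine, up to universal constants, the smallest $R$ that forces the template to be a Wasserstein barycenter, however large the deformations are. It is the longest diagonal of a rectangular box circumscribed about $K$. For populations of at most $N\ge3$ measures, only $\min(N,d)$ sides of the box count. We also find the worst loss at smaller margins. If the template lies in a ball of radius $r$ and the maps are centered on the concentric ball of radius $R\ge\sqrt5\,r$, then the minimal Fr\'echet cost is at least $1-r^2/R^2$ times the cost of the template. This factor is optimal as $d\to\infty$.
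\end{abstract}

\section{Introduction}

A barycenter of a random probability measure $\mu_\bt$ on $\RR^d$ is a minimizer $\mu^*$, among probability measures with finite second moment, of
\[
J(\nu)=\tfrac12\,\EE\, d_{W_2}^2(\nu,\mu_\bt),
\]
where $d_{W_2}$ is the 2-Wasserstein distance. In a deformable model, $\mu_\bt=T_\bt\#\mu_0$ is the image of a fixed template $\mu_0$ under a random optimal map $T_\bt=\nabla\phi_\bt$. The barycenter is used to estimate the template, so one needs to know when the centering condition $\EE\,T_\bt(x)=x$ implies $\mu^*=\mu_0$.

The answer depends on where the centering holds. Bigot and Klein \cite[Theorem 5.1]{BK} prove the implication when
\begin{equation}\label{eq:center}
\EE\,\phi_\bt(x)=\tfrac12|x|^2
\end{equation}
on a ball $\Omega$ containing the supports of all the deformed measures. This ball grows with the size of the deformations. The informal statement in their introduction asks for centering only on the support of $\mu_0$, which is known not to be enough \cite{ABCM}. We determine how much is needed between these two requirements.

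\subsection{A class of locally centered deformations}

Let $\mu_0$ be an absolutely continuous probability measure with compact support, and let $K$ be the convex hull of its support. Let $D$ be a convex body containing $K$ in its interior. We say that the model is \emph{centered on $D$} if the potentials $\phi_\theta$ are convex on $D$ and \eqref{eq:center} holds on $D$. Nothing is assumed outside $D$, and the measures $\mu_\theta$ need not be supported in $D$. Writing $B(x,R)$ for a closed ball, we say that the model has \emph{margin $R$} if it is centered on $K+B(0,R)$.

Let $w_K(u)=\max_{x,y\in K}\la u,x-y\ra$ be the width function of $K$. For $1\le n\le d$, put
\begin{equation}\label{eq:Delta}
\Delta_n(K)=\max\Big\{\Big(\sum_{i=1}^n w_K(u_i)^2\Big)^{1/2}:\ u_1,\dots,u_n\text{ orthonormal}\Big\}.
\end{equation}
Thus $\Delta_1(K)$ is the diameter of $K$, and $\Delta_d(K)$ is the longest diagonal of a circumscribed rectangular box. Clearly $\diam K\le\Delta_n(K)\le\sqrt n\,\diam K$.

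\subsection{Main results of the paper}

Suppose that $\bt$ takes at most $N$ values, where $N=\infty$ means no restriction, and let $n=\min(N,d)$. Our first result is that the critical margin has order $\Delta_n(K)$.
\begin{itemize}
\item[-] If the margin is at least $8\Delta_n(K)$, then $\mu_0$ is a barycenter (Theorem \ref{th:suff}). Apart from $J(\mu_0)<\infty$, no size or smoothness condition is imposed on the maps.
\item[-] Let $d\ge2$ and $N\ge3$. For every convex body $K$, there is a model with margin $10^{-4}\Delta_n(K)$, made of at most $N$ smooth diffeomorphisms, in which no template with support $K$ is a barycenter (Theorem \ref{th:nec}).
\end{itemize}
For unrestricted populations, the critical margin therefore has order $\sqrt d$ for the unit ball and order $d$ for the unit cube.

Our second result concerns smaller margins. If $K\subset B(0,r)$ and the model is centered on $B(0,R)$ with $R\ge\sqrt5\,r$, then in every dimension
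\[
\inf J\ \ge\ \Big(1-\frac{r^2}{R^2}\Big)J(\mu_0).
\]
With the uniform template on $B(0,r)$, the relative loss $r^2/R^2$ is attained up to a factor $1-o(1)$ when $d\to\infty$ and $R/r=o(\sqrt{d/\log d})$ (Theorem \ref{th:loss}). So approximate optimality of the template requires a dimension-free margin, while exact optimality does not come with any such margin.

\subsection{Related results in the literature}

Agueh and Carlier \cite{AC} characterize the barycenter of finitely many measures by an inequality between potentials on all of $\RR^d$. We use it to certify our counterexamples. Recovery of the template is proved in \cite{BLL} for admissible families of maps, in \cite{BK} under \eqref{eq:center} on $\Omega$, and in \cite{ZP} for centered maps that send a convex body into itself. The variance inequality of \cite{CMRS} assumes \eqref{eq:center} on the whole space. Templates with disconnected support that satisfy the centering condition on their support without being barycenters appear in \cite{ABCM} and \cite[Example 2.2]{BFRT}. The link between decompositions of the identity and multi-marginal monotonicity is studied in \cite{BBPW}.

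The closest precedent for a margin condition that we know comes from optimization. Drori \cite{Dr} considers a convex function $f$ with 1-Lipschitz gradient on an open convex set, and the inequality
\[
\tfrac12|\nabla f(x)-\nabla f(y)|^2\le f(y)-f(x)-\la\nabla f(x),y-x\ra .
\]
He proves it when $|x-y|$ is less than the distance from $y$ to the boundary. He also shows, with a piecewise quadratic function, that it can fail on a half-plane. Applied to the pair $f$, $\frac12|x|^2-f$, his results concern the case $N=2$ of our problem. A similar Lipschitz argument for $N$ maps gives the margin $N\diam K$, which is of no use for a general population. Our sufficient condition removes this dependence on $N$ by means of two theorems on summing operators, due to Grothendieck (see \cite{Pi}) and Tomczak-Jaegermann \cite{TJ}. Like Drori's example, our counterexamples are built from quadratic pieces.

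\subsection{Organisation of the paper}

Section \ref{sec:gap} bounds the excess cost of the template. Section \ref{sec:suff} gives the sufficient margin, and Section \ref{sec:nec} the matching lower bound. Section \ref{sec:loss} treats smaller margins. Section \ref{sec:appli} draws consequences for deformable models, and Section \ref{sec:persp} lists what remains open.

\section{The excess cost of the template}\label{sec:gap}

\subsection{Some definitions and notation}

The parameter $\bt$ takes values in a standard Borel space $\Theta$, and $\EE$ always denotes the average over this parameter. We write $t_+=\max(t,0)$. A model centered on $D$ is always understood to satisfy the following.

\begin{ass}\label{ass}
The functions $\phi_\theta:D\to\RR$ are convex and jointly measurable in $(\theta,x)$. For each $x\in D$, the variable $\phi_\bt(x)$ is integrable and satisfies \eqref{eq:center}. With $T_\theta=\nabla\phi_\theta$ and $\mu_\theta=T_\theta\#\mu_0$, one has $J(\mu_0)<\infty$.
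\end{ass}

Let $x$ be interior to $D$. The directional derivative $\phi_\bt'(x;v)$ lies between two integrable difference quotients, so it has mean $\la x,v\ra$. The nonnegative variable $\phi_\bt'(x;v)+\phi_\bt'(x;-v)$ therefore vanishes almost surely. Taking for $v$ the coordinate vectors, we see that $\phi_\bt$ is almost surely differentiable at $x$, and that $\EE\,T_\bt(x)=x$. Gradients of convex functions are optimal maps, so
\begin{equation}\label{eq:J0}
2J(\mu_0)=\EE\int|T_\bt(x)-x|^2d\mu_0=\EE\int|T_\bt|^2d\mu_0-\int|x|^2d\mu_0 .
\end{equation}
Put $c_\theta(x)=\la T_\theta(x),x\ra-\phi_\theta(x)$. Convexity gives
\begin{equation}\label{eq:tangent}
\la T_\theta(x),y\ra-c_\theta(x)\le\phi_\theta(y),\qquad y\in D.
\end{equation}
The difference between $\phi_\bt$ and its tangent plane at a fixed interior point is nonnegative and has bounded mean. Hence $\EE\int|\phi_\bt|d\mu_0<\infty$, and Fubini's theorem yields
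\begin{equation}\label{eq:meanc}
\EE\int c_\bt\,d\mu_0=\tfrac12\int|x|^2d\mu_0 .
\end{equation}

\subsection{Comparison with another measure}

Let $\nu$ have a finite second moment. Choose optimal plans between $\nu$ and $\mu_\theta$ measurably in $\theta$ \cite[Corollary 5.22]{Vi}, and glue each one to $(T_\theta,\mathrm{id})\#\mu_0$. Represent the resulting conditional laws by means of an independent uniform variable. This gives, on an auxiliary probability space $(S,\QQ)$, a vector $Y$ of law $\nu$ and jointly measurable vectors $X_\theta$ of law $\mu_0$, such that $(Y,T_\theta(X_\theta))$ is an optimal coupling for almost every $\theta$. For finite $\Theta$ this is the usual gluing lemma. Define two random variables on $S$ by
\begin{equation}\label{eq:ZC}
Z=\EE\,T_\bt(X_\bt),\qquad C=\EE\,c_\bt(X_\bt).
\end{equation}
Both averages converge absolutely $\QQ$-almost everywhere.

\begin{lem}\label{lem:gap}
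If the model is centered on $B(0,R)$, then
\[
J(\mu_0)-J(\nu)\le\frac1{2R^2}\int_S\Big(C-\frac{R^2}2\Big)_+^2\,d\QQ .
\]
\end{lem}

\begin{proof}
The mean minimizes the mean squared distance, so
\[
2J(\nu)=\int_S\EE|T_\bt(X_\bt)-Y|^2d\QQ\ \ge\ \EE\int|T_\bt|^2d\mu_0-\int_S|Z|^2d\QQ .
\]
Together with \eqref{eq:J0} and \eqref{eq:meanc}, this gives
\[
2J(\mu_0)-2J(\nu)\le\int_S(|Z|^2-2C)\,d\QQ .
\]
Averaging \eqref{eq:tangent} shows that $\la Z,y\ra-C\le\frac12|y|^2$ for $|y|\le R$. If $|Z|\le R$, the choice $y=Z$ gives $|Z|^2-2C\le0$. If $|Z|>R$, the choice $y=RZ/|Z|$ gives $|Z|\le C/R+R/2$. In that case $C>R^2/2$ and
\[
|Z|^2-2C\le\Big(\frac CR+\frac R2\Big)^2-2C=\frac1{R^2}\Big(C-\frac{R^2}2\Big)^2 .\qedhere
\]
\end{proof}

\section{A margin that is sufficient for all deformations}\label{sec:suff}

By Lemma \ref{lem:gap}, the template is a barycenter as soon as $C\le R^2/2$ for every competitor $\nu$. The difficulty is that $X_\theta$ depends on $\theta$, whereas \eqref{eq:center} controls the potentials only at a common point. We use the following two classical results.

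\begin{itemize}
\item[(G)] \emph{The little Grothendieck theorem} \cite[Section 5]{Pi}. Let $v_1,\dots,v_N\in\RR^d$ satisfy $\sum_i|\la v_i,u\ra|\le M|u|$ for all $u$. Then there are $\gamma_i\ge0$ with $\sum_i\gamma_i^2=1$ such that $|\sum_is_iv_i|^2\le\frac\pi2M^2\sum_i\gamma_i^2s_i^2$ for all $s\in\RR^N$.
\item[(TJ)] \emph{Computing a 2-summing norm with few vectors} \cite{TJ}. For a norm $\|\cdot\|$ on $\RR^d$, let $\tau_k$ be the maximum of $(\sum_{i\le k}\|u_i\|^2)^{1/2}$ over the $d\times k$ matrices with columns $u_i$ and Euclidean operator norm at most one. Then $\tau_k\le2\tau_d$ for all $k$.
\end{itemize}

\begin{lem}\label{lem:width}
Let $p$ be an integrable random vector in $\RR^d$ taking at most $N\le\infty$ values. Put $n=\min(N,d)$ and $M=\sup_{|u|=1}\EE|\la p,u\ra|$. Then
\[
\EE\,w_K(p)\le\sqrt{2\pi}\,\Delta_n(K)\,M\qquad\text{and}\qquad\EE|p|\le\sqrt{\pi d/2}\;M .
\]
\end{lem}

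\begin{proof}
For the second inequality, integrate $\EE|\la p,g\ra|\le M|g|$ against the standard Gaussian law of $g$.

For the first, approximation in $L^1$ reduces the claim to finite $N$. Let $v_i$ be the $i$th value of $p$ multiplied by its probability. By (G) we can write $v_i=\sqrt{\pi/2}\,M\gamma_iu_i$, where the matrix with columns $u_i$ has operator norm at most one. Define $\tau_k$ using the norm $w_K$. The Cauchy--Schwarz inequality gives
\[
\EE\,w_K(p)=\sum_iw_K(v_i)\le\sqrt{\pi/2}\;M\tau_N .
\]
For $k\le d$, the extreme points of the set of $d\times k$ contractions are the matrices with orthonormal columns. Since $\tau_k$ is the maximum of a convex function on this set, $\tau_k=\Delta_k(K)$. Using (TJ) when $N>d$, we get $\tau_N\le2\Delta_n(K)$ in all cases.
\end{proof}

\begin{theo}\label{th:suff}
Suppose that $\Theta$ has at most $N\le\infty$ points, and let $n=\min(N,d)$. Suppose that Assumption \ref{ass} holds on $D=B(x_0,R)$, where either
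\begin{itemize}
\item[(i)] $x_0\in K$ and $R\ge8\Delta_n(K)$, or
\item[(ii)] $K\subset B(x_0,r)$ and $R\ge4r\sqrt d$.
\end{itemize}
Then $\mu_0$ is a barycenter of $\mu_\bt$. In particular, this holds for every model with margin $8\Delta_n(K)$.
\end{theo}

\begin{proof}
Translate so that $x_0=0$, replacing $\phi_\theta(x)$ by $\phi_\theta(x_0+x)-\la x_0,x\ra-\frac12|x_0|^2$. Fix a competitor $\nu$ and a point of $S$ at which \eqref{eq:ZC} converges absolutely. Subtract the tangent plane at the origin, by setting
\[
\psi_\theta(y)=\phi_\theta(y)-\phi_\theta(0)-\la T_\theta(0),y\ra,\quad
p_\theta=T_\theta(X_\theta)-T_\theta(0),\quad
b_\theta=c_\theta(X_\theta)+\phi_\theta(0).
\]
Then $\psi_\theta\ge0$, $\EE\,\psi_\bt(y)=\frac12|y|^2$ and $\EE\,b_\bt=C$. The tangent plane of $\psi_\theta$ at $X_\theta$ is $y\mapsto\la p_\theta,y\ra-b_\theta$. Evaluating it at $0$ and at $X_\theta$ gives
\begin{equation}\label{eq:b}
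0\le b_\theta\le\la p_\theta,X_\theta\ra .
\end{equation}
Evaluating it at $\pm y$, and using $\psi_\theta\ge0$, gives
\[
|\la p_\theta,y\ra|\le b_\theta+\psi_\theta(y)+\psi_\theta(-y),\qquad|y|=R .
\]
Taking the mean, we obtain
\begin{equation}\label{eq:M}
M:=\sup_{|u|=1}\EE|\la p_\bt,u\ra|\le C/R+R .
\end{equation}
The right-hand side of \eqref{eq:b} is at most $w_K(p_\theta)$ in case (i), and at most $r|p_\theta|$ in case (ii). Since $3\sqrt{2\pi}<8$ and $3\sqrt{\pi/2}<4$, Lemma \ref{lem:width} gives $C\le RM/3$ in both cases. By \eqref{eq:M}, $C\le C/3+R^2/3$. As $C$ is finite, $C\le R^2/2$. Lemma \ref{lem:gap} now gives $J(\mu_0)\le J(\nu)$.
\end{proof}

\section{A matching lower bound for every convex body}\label{sec:nec}

Call a model on $D$ \emph{smooth} if it consists of finitely many equally likely $C^\infty$ potentials with positive definite Hessians on $D$. Each map is then a diffeomorphism of $D$ onto its image, so the deformed measures are absolutely continuous. We first reduce the construction of counterexamples to a choice of affine functions.

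\begin{lem}\label{lem:ridge}
Let $K$ be a convex body containing $0$. Let $L_1,\dots,L_m$ be affine functions with gradients $v_i$, such that $L_i(0)\le0$ and
\begin{equation}\label{eq:active}
\sum_{i:\,L_i(x)>0}v_iv_i^{\top}\preceq I\qquad\text{for all }x\in D.
\end{equation}
Suppose that there are numbers $0\le t_i\le\max_KL_i$ and a point $z\in\RR^d$ with
\begin{equation}\label{eq:viol}
\sum_{i=1}^m\Big(t_iL_i(z)-\frac{t_i^2}2\Big)>\frac{|z|^2}2 .
\end{equation}
Then there is a smooth model with $m+1$ maps, centered on $D$, in which no absolutely continuous template with support $K$ is a barycenter.
\end{lem}

\begin{proof}
Let $\eta$ be a smooth function vanishing on $(-\infty,0]$, with $0\le\eta''\le1$. Put
\[
\psi_i=\eta\circ L_i\quad(1\le i\le m),\qquad\psi_0(x)=\tfrac12|x|^2-\sum_{i=1}^m\psi_i(x).
\]
By \eqref{eq:active}, $\psi_0$ has a positive semidefinite Hessian on $D$. Its tangent plane at $0$ is zero. For $0<\epsilon<1$, the potentials
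\[
\phi_i(x)=(1-\epsilon)(m+1)\psi_i(x)+\tfrac\epsilon2|x|^2,\qquad0\le i\le m,
\]
form a smooth model centered on $D$.

Let $x_0=0$, and for $i\ge1$ choose $x_i\in K$ with $L_i(x_i)=t_i$. Let $\ell_i$ be the tangent plane of $\phi_i$ at $x_i$. As $\epsilon\to0$ and $\eta(t)\to\frac12t_+^2$ locally in $C^1$, the average of the numbers $\ell_i(z)$ tends to the left-hand side of \eqref{eq:viol}. We can therefore fix $\epsilon$ and $\eta$ such that
\begin{equation}\label{eq:viol2}
\frac1{m+1}\sum_{i=0}^m\ell_i(z)>\frac{|z|^2}2 .
\end{equation}

Suppose that a template $\mu_0$ with support $K$ is the barycenter of the measures $\mu_i=\nabla\phi_i\#\mu_0$. All these measures are absolutely continuous. By \cite[Proposition 3.8]{AC}, there are convex functions $f_i$ on $\RR^d$, with $\nabla f_i\#\mu_0=\mu_i$, whose average is at most $\frac12|x|^2$ everywhere and equals $\frac12|x|^2$ $\mu_0$-almost everywhere. Uniqueness of optimal maps gives $\nabla\phi_i(x)\in\partial f_i(x)$ on a dense subset of $K$, and hence on all of $K$ by continuity. Integrating along segments shows that $f_i-\phi_i$ equals a constant $k_i$ on $K$. The equality condition forces $\sum_ik_i=0$. Since $\ell_i+k_i\le f_i$ on $\RR^d$, this contradicts \eqref{eq:viol2}.
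\end{proof}

\begin{theo}\label{th:nec}
Let $d\ge2$, $3\le N\le\infty$ and $n=\min(N,d)$. Let $K\subset\RR^d$ be a convex body, and let $0<R\le10^{-4}\Delta_n(K)$. There is a smooth model with margin $R$ and at most $N$ maps in which no absolutely continuous template with support $K$ is a barycenter.
\end{theo}

\begin{proof}
Put $\delta=\diam K$ and $D=K+B(0,R)$. We apply Lemma \ref{lem:ridge} in two ways, according to the size of $R/\delta$.

\medskip\noindent a) \emph{The case $R\le\delta/300$: two disjoint caps.} Project $K$ orthogonally onto a plane parallel to a diameter. In suitable coordinates, the upper boundary of the projection is the graph of a concave function on $[0,\delta]$. Consider the four consecutive chords of this graph with endpoints above $0,\delta/4,\dots,\delta$. Their lengths are at least $\delta/4$, and their inclinations are nonincreasing and lie in $(-\pi/2,\pi/2)$. So two consecutive chords have inclinations that differ by at most $\pi/3$.

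Place the origin at a point of $K$ that projects onto the common endpoint of these chords. Take a supporting line of the projection at that endpoint, with unit direction $v$ and outer unit normal $e$. Then $\la e,x\ra\le0$ on $K$. The other endpoints of the two chords are the projections of points $x_\pm\in K$, and they have the form
\[
r_\pm(\pm\cos\beta_\pm\,v-\sin\beta_\pm\,e),\qquad r_\pm\ge\delta/4,\quad\beta_\pm\ge0,\quad\beta_++\beta_-\le\pi/3 .
\]
Set
\[
\alpha_\pm=\beta_\pm+\pi/24,\qquad v_\pm=\pm\sin\alpha_\pm\,v+\cos\alpha_\pm\,e,\qquad L_\pm(x)=\la v_\pm,x-Re\ra .
\]
The vector $e$ is a positive combination of the unit vectors $v_\pm$, and $\la e,x-Re\ra\le0$ on $D$. Hence $L_+$ and $L_-$ are never both positive on $D$, which proves \eqref{eq:active}. Moreover,
\[
-R\le L_\pm(0)\le0,\qquad L_\pm(x_\pm)\ge\tfrac\delta4\sin(\pi/24)-R\ge8R,
\]
and $\chi:=\la v_+,v_-\ra\ge\cos(5\pi/12)>1/4$. Take $t_\pm=t=8R$ and $z=t(v_++v_-)$. The left-hand side of \eqref{eq:viol} exceeds the right-hand side by at least
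\[
2t^2(1+\chi)-2tR-t^2-t^2(1+\chi)=tR(8\chi-2)>0 .
\]
This gives a model with three maps.

\medskip\noindent b) \emph{The case $R>\delta/300$: hyperplanes through a common point.} Place the origin in $K$. Then $D\subset B(0,\rho)$, where
\[
\rho=R+\delta<301R<\Delta_n(K)/31 .
\]
Let $u_1,\dots,u_n$ attain the maximum in \eqref{eq:Delta}, numbered so that $e=u_n$ has the smallest width. Choose the signs so that $a_i:=\max_{x\in K}\la u_i,x\ra\ge w_K(u_i)/2$. Since $n\ge2$,
\[
A^2:=\sum_{i<n}a_i^2\ge\frac{n-1}{4n}\,\Delta_n(K)^2\ge\frac{\Delta_n(K)^2}8,
\qquad\text{and so}\qquad A>\frac{32}3\rho .
\]
For $i<n$, define
\[
L_i(x)=\frac{\sqrt3}2\left[\la u_i,x\ra-\frac{a_i}2\Big(1-\frac{\la e,x\ra}{2\rho}\Big)\right].
\]
Then $L_i(0)<0$, and the gradient of $L_i$ is $v_i=\frac{\sqrt3}2\big(u_i+\frac{a_i}{4\rho}e\big)$.

Let $|x|\le\rho$, $s=\la e,x\ra/\rho$ and $\mathcal I=\{i:L_i(x)>0\}$. By orthonormality,
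\[
\frac14\Big(1-\frac s2\Big)^2\sum_{i\in\mathcal I}a_i^2\le\sum_{i\in\mathcal I}\la u_i,x\ra^2\le\rho^2(1-s^2)\le\frac43\rho^2\Big(1-\frac s2\Big)^2 ,
\]
where the last inequality is equivalent to $(2s-1)^2\ge0$. Thus $\sum_{\mathcal I}a_i^2\le16\rho^2/3$. The Gram matrix of $(v_i)_{i\in\mathcal I}$ therefore has norm at most
\[
\frac34\Big(1+\frac1{16\rho^2}\sum_{i\in\mathcal I}a_i^2\Big)\le1 ,
\]
which proves \eqref{eq:active} on $B(0,\rho)$.

At a point of $K$ where $\la u_i,x\ra=a_i$, we have $L_i(x)\ge\sqrt3a_i/8$. Take $t_i=\sqrt3a_i/8$ and $z=4\rho e$. Then $L_i(z)=2t_i$, and the left-hand side of \eqref{eq:viol} equals
\[
\frac32\sum_{i<n}t_i^2=\frac9{128}A^2>8\rho^2=\frac{|z|^2}2 .
\]
This gives a model with $n\le N$ maps.
\end{proof}

Part b) uses only $D\subset B(0,\rho)$ and $A>32\rho/3$. For $K=B(0,r)$ and $n=d$, one has $A=r\sqrt{d-1}$. Hence centering on $B(0,\rho)$ is not sufficient when $r<\rho\le r\sqrt{d-1}/11$. By Theorem \ref{th:suff}, it is sufficient when $\rho\ge4r\sqrt d$.

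\section{The loss below the critical margin}\label{sec:loss}

When the margin is too small for exactness, it still limits how far the cost of the template can be from the minimum.

\begin{theo}\label{th:loss}
Let $r>0$.
\begin{itemize}
\item[(i)] If $K\subset B(0,r)$ and Assumption \ref{ass} holds on $B(0,R)$ with $R\ge\sqrt5\,r$, then
\[
\inf J\ge\Big(1-\frac{r^2}{R^2}\Big)J(\mu_0).
\]
\item[(ii)] Let $R=R_d>r$ satisfy $R/r=o(\sqrt{d/\log d})$ as $d\to\infty$. Let $\mu_0$ be uniform on $B(0,r)\subset\RR^d$. There are models centered on $B(0,R)$, with bi-Lipschitz maps and $J(\mu_0)>0$, such that
\[
\inf J\le\Big(1-(1-o(1))\frac{r^2}{R^2}\Big)J(\mu_0).
\]
\end{itemize}
\end{theo}

\begin{proof}
By scaling we take $r=1$.

\medskip\noindent a) \emph{Proof of (i).} For points $x,x'$ of differentiability, \eqref{eq:tangent} gives
\[
c_\theta(x)\le c_\theta(x')+\la T_\theta(x)-T_\theta(x'),x\ra .
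\]
Let $\xi_\theta$ be the displacement $T_\theta-\mathrm{id}$ minus its mean under $\mu_0$. Integrating in $x'$, and using $|x|,|x'|\le1$, we get
\[
c_\theta(x)\le\int c_\theta\,d\mu_0+|\xi_\theta(x)|+2 .
\]
For any competitor $\nu$, equation \eqref{eq:meanc} then gives $C\le\EE|\xi_\bt(X_\bt)|+5/2$. Since $R^2\ge5$, Lemma \ref{lem:gap} and Jensen's inequality yield
\[
J(\mu_0)-J(\nu)\le\frac1{2R^2}\,\EE\int|\xi_\bt|^2d\mu_0\le\frac{J(\mu_0)}{R^2}.
\]

\medskip\noindent b) \emph{The model for (ii).} Fix $0<\epsilon<1/2$ and a unit vector $e$. Define $\alpha\in(0,\pi/2)$ by $\sin\alpha=(1-2\epsilon)/R$. The random parameter is a uniform point $\bu$ on the unit sphere of $e^\perp$. Put
\[
v_u=\cos\alpha\,u+\sin\alpha\,e,\qquad L_u(x)=\la v_u,x\ra-1+\epsilon .
\]
If $|x|\le R$ and $L_u(x)>0$, then $\la u,x\ra>\epsilon$. A coordinate of a uniform point on the unit sphere of $\RR^k$ exceeds $t\ge0$ with probability at most $\exp(-kt^2/2)$ \cite[Lemma 2.2]{Ba}. Therefore
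\begin{equation}\label{eq:q}
\mathbb P\big(L_\bu(x)>0\big)\le q:=\exp\Big(-\frac{(d-1)\epsilon^2}{2R^2}\Big),\qquad|x|\le R .
\end{equation}
Set
\[
H=\frac1{2q},\qquad\psi_u=\frac H2(L_u)_+^2,\qquad\Psi=\EE\,\psi_\bu,\qquad\phi_u(x)=\frac{|x|^2}2-\Psi(x)+\psi_u(x).
\]
By \eqref{eq:q}, $0\preceq\nabla^2\Psi\preceq I/2$ on $B(0,R)$, in the weak sense. Thus $I/2\preceq\nabla^2\phi_u\preceq(1+H)I$ there. The model is centered on $B(0,R)$, and its maps are bi-Lipschitz. We have
\[
T_u=G+H(L_u)_+v_u,
\]
where $G=\mathrm{id}-\nabla\Psi$ is 1-Lipschitz on $B(0,R)$.

Let $E_u=B(0,1)\cap\{L_u>0\}$. The numbers $p=\mu_0(E_u)>0$ and $m=\int(L_u)_+^2d\mu_0$ do not depend on $u$. By \eqref{eq:q} and the Cauchy--Schwarz inequality, $|\nabla\Psi|^2\le q\,\EE|\nabla\psi_\bu|^2$. Hence
\begin{equation}\label{eq:lowJ}
2J(\mu_0)=\int\big(\EE|\nabla\psi_\bu|^2-|\nabla\Psi|^2\big)d\mu_0\ge(1-q)H^2m .
\end{equation}
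Shrinking $E_u$ towards $v_u$, where $L_u=\epsilon$, shows that $\mu_0(L_u>t\epsilon)\ge(1-t)^dp$ for $0<t<1$. The mean of $L_u$ over $E_u$ is therefore at least $\epsilon/(d+1)$, and
\begin{equation}\label{eq:mp}
m\ge p\,\epsilon^2/(d+1)^2 .
\end{equation}

\medskip\noindent c) \emph{A better measure than the template.} Fix a unit vector $u_0\in e^\perp$. Let $\sigma_u$ be the reflection that exchanges $u$ and $u_0$, with $\sigma_{u_0}=\mathrm{id}$. It fixes $e$, so $L_u\circ\sigma_u=L_{u_0}$. Let $X$ have law $\mu_0$. Put $X_u=\sigma_uX$ if $X\in E_u\cup E_{u_0}$, and $X_u=X$ otherwise. The set $E_u\cup E_{u_0}$ is invariant under $\sigma_u$, so $X_u$ has law $\mu_0$. In both cases, $L_u(X_u)_+=L_{u_0}(X)_+$.

Let $\nu$ be the law of $Y=G(X)+HL_{u_0}(X)_+\sin\alpha\,e$. Then
\[
T_u(X_u)-Y=G(X_u)-G(X)+HL_{u_0}(X)_+\cos\alpha\,u .
\]
The difference $G(X_u)-G(X)$ has length at most $2$, and it vanishes outside an event of probability at most $2p$. Consequently, for every $u$,
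\[
d_{W_2}(\nu,\mu_u)\le2\sqrt{2p}+H\sqrt m\,\cos\alpha .
\]
With \eqref{eq:lowJ} and \eqref{eq:mp}, this gives
\[
\frac{J(\nu)}{J(\mu_0)}\le\frac1{1-q}\Big(\cos\alpha+\frac{4\sqrt2\,(d+1)\,q}\epsilon\Big)^2 .
\]
For fixed $\epsilon$, the assumption on $R$ makes $q$ decay faster than every power of $d$. In particular $(d+1)q=o(R^{-2})$, and the right-hand side equals $1-(1-2\epsilon)^2R^{-2}+o(R^{-2})$. Letting $\epsilon$ tend to zero slowly enough with $d$ proves (ii).
\end{proof}

\section{An application to deformable models}\label{sec:appli}

\subsection{Recovery of the template}

Let $\mu_0$ be an absolutely continuous template whose support is a convex body $K$. Let $R_N(\mu_0)$ be the infimum of the numbers $R>0$ such that $\mu_0$ is a barycenter in every model with margin $R$ and at most $N$ maps. Theorems \ref{th:suff} and \ref{th:nec} give the following.

\begin{coro}
For $d\ge2$, $3\le N\le\infty$ and $n=\min(N,d)$,
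\[
10^{-4}\Delta_n(K)\le R_N(\mu_0)\le8\Delta_n(K).
\]
\end{coro}

For an ellipsoid with semi-axes $a_1\ge\dots\ge a_d$, the variational formula for sums of eigenvalues gives $\Delta_n(K)=2(a_1^2+\dots+a_n^2)^{1/2}$. For $K=[0,1]^d$, the width $w_K$ is the $\ell^1$ norm. The Cauchy--Schwarz inequality and an average over random frames then give $\sqrt{2nd/\pi}\le\Delta_n(K)\le\sqrt{nd}$.

When the measures $\mu_\theta$ are absolutely continuous and supported in a common ball, the barycenter is unique, and the empirical barycenters of an independent sample converge to it almost surely \cite[Proposition 2.2 and Theorem 7.1]{BK}. In that setting, they are consistent estimators of the template under the hypotheses of Theorem \ref{th:suff}. In the models of Theorem \ref{th:nec}, they converge to a different measure.

\subsection{Maps whose mean is not the identity}

Let $T_\theta$ now be the optimal maps from an arbitrary absolutely continuous reference $\mu_0$ to measures $\mu_\theta$ supported in a common ball $\Omega$. Put $\bar T=\EE\,T_\bt$ and $\bar\mu=\bar T\#\mu_0$, and let $\bar K$ be the convex hull of the support of $\bar\mu$. Applying Theorem \ref{th:suff} to the template $\bar\mu$ localizes the averaging formula of \cite{BK}.

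\begin{coro}
Suppose that $\bar\mu$ is absolutely continuous. Suppose also that $T_\theta=\nabla\bar\phi_\theta\circ\bar T$ holds $\mu_0$-almost everywhere, where the $\bar\phi_\theta$ are jointly measurable convex functions satisfying \eqref{eq:center} on a ball of radius $8\Delta_d(\bar K)$ about a point of $\bar K$. Then $\bar T\#\mu_0$ is a barycenter of $\mu_\bt$.
\end{coro}

This radius does not depend on $\Omega$. In the other direction, the models of Theorem \ref{th:nec} fit the framework of \cite{BK} once the maps are indexed by equal subintervals of $[0,1]$, and each potential is extended outside $D$ by the supremum of its tangent planes. They satisfy hypotheses (i)--(iii) of \cite[Theorem 5.1]{BK}, with $\bar T=\mathrm{id}$, and violate only its normalization on $\Omega$. That normalization is therefore a real restriction on the maps, even for a uniform template on a ball.

\section{Beyond the present bounds}\label{sec:persp}

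In dimension one no margin is needed \cite[Theorem 3.1]{BK}. For $d\ge2$, our sufficient condition allows any compact support, but the lower bound is proved only for convex supports and $N\ge3$. We have not optimized the constants $10^{-4}$ and $8$. We do not know whether the critical radius for the unit ball, divided by $\sqrt d$, has a limit. Nor do we know whether Theorem \ref{th:loss}(i) remains true for $r<R<\sqrt5\,r$. Part (ii) shows that no better dimension-free factor is possible in that range.

\end{document}
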